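# The Optimal Branching Rate of Ultrametric Trees in Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Sellke showed that a spherical mixed $p$-spin model contains an ultrametric tree of pure states, each within $\varepsilon$ of the total free energy, with branching number $e^{cN}$ for an unspecified $c>0$. We determine the optimal exponent to first order in $\varepsilon$, for every mixture with a term of degree at least three. Let $x$ be the Parisi order parameter, let $q_0<\dots<q_D$ be overlaps as in their theorem, and require each vertex at overlap $q_{d-1}$ to have $e^{a_d\varepsilon N}$ children. For small overlap tolerance and then small $\varepsilon$, the tree exists if $\sum_d a_d/x(q_{d-1})<1$ and does not exist if this sum exceeds $1$. External fields, odd interactions, non-generic mixtures and full RSB are all allowed. The proof compares the response of the whole landscape to a small Gaussian perturbation with the response of a single state.

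## 1 Introduction

Let $\xi(s)=\sum_{p\ge1}\gamma_p^2s^p$ satisfy $\xi(2)<\infty$, and write $R(a,b)=\langle a,b\rangle/N$. The mixed $p$-spin Hamiltonian is the centered Gaussian process with
$$\mathbb E\,H_N(a)H_N(b)=N\xi(R(a,b)).$$
We assume throughout that $\xi$ is **non-quadratic**, meaning that $\gamma_p\neq0$ for some $p\ge3$. The sphere $\mathcal S_N$ of radius $\sqrt N$ carries the uniform probability measure.

By the Parisi formula [Tal06, Che13], $\frac1N\log\int_{\mathcal S_N}e^{H_N}$ converges to
$$\mathcal P=\min_x\frac12\Big\{\xi'(0)\hat x(0)+\int_0^1\xi''\hat x+\int_0^{\hat q}\frac1{\hat x}+\log(1-\hat q)\Big\},\qquad \hat x(q)=\int_q^1x .$$
The minimum is over distribution functions on $[0,1]$ with $x(\hat q)=1$ for some $\hat q<1$. From now on $x(q)=\nu([0,q])$ is the minimizer. Put
$$f(q)=\xi(q)-\int_0^q\frac{q-s}{\hat x(s)^2}\,ds,\qquad S=\operatorname*{arg\,max}_{[0,1)}f,\qquad E(q)=\frac12\Big\{\xi'(0)\hat x(0)+\int_0^q\Big(\xi''\hat x+\frac1{\hat x}\Big)\Big\}.$$
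The set $S$ contains $\operatorname{supp}\nu$ and is a finite union of points and closed intervals [HS23, Lemmas 1.2 and 4.1]. Let $q_-=\min S$ and $q_+=\max S<1$.

### 1.1 Main Result

Let $\mathbb T$ be the rooted tree of depth $D$ whose vertices at depth $d-1$ have $k_d$ children. Write $|u|$ for the depth of $u$, and $u\wedge v$ for the depth of the last common ancestor of $u$ and $v$. A **$(\vec k,\vec q,\delta)$-tree** is a family $(\sigma^u)_{u\in\mathbb T}$ with $|R(\sigma^u,\sigma^v)-q_{u\wedge v}|\le\delta$ for all $u,v$. Define
$$\mathrm{Band}_{k,\delta}(\sigma)=\{\vec\rho\in\mathcal S_N^k:\ |R(\rho^i-\sigma,\sigma)|\le\delta\ \ \forall i,\quad |R(\rho^i-\sigma,\rho^j-\sigma)|\le\delta\ \ \forall i\ne j\}.$$
We study trees with the following properties.

- **(i)** Every vertex satisfies $\frac1NH_N(\sigma^u)\ge E(q_{|u|})-\varepsilon$.
- **(ii)** Every leaf satisfies $\frac1{kN}\log\int_{\mathrm{Band}_{k,\delta}(\sigma^u)}\exp\big(\sum_iH_N(\rho^i)\big)\,d\vec\rho\ge\mathcal P-\varepsilon$.

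An event holds **with overwhelming probability** (w.o.p.) if its probability is at least $1-e^{-c'N}$ for large $N$, where $c'>0$ may depend on all fixed parameters. Fix $D\ge1$ and $q_0<\dots<q_D=q_+$ in $S$.

**Theorem 1.1** ([HS23, Theorem 1.5]). *For all $\delta,\varepsilon>0$ there is $c>0$ such that for $k_1=\dots=k_D=k\le e^{cN}$, w.o.p. some $(\vec k,\vec q,\delta)$-tree satisfies (i) and (ii).*

We determine how large the branching can be, with a separate rate at each depth.

**Theorem 1.2.** *Let $\xi$ be non-quadratic and $a_1,\dots,a_D>0$. Set $k_d=\lceil e^{a_d\varepsilon N}\rceil$ and*
$$\Sigma=\sum_{d=1}^D\frac{a_d}{x(q_{d-1})}\in(0,\infty].$$

*(a) Suppose $\Sigma<1$. For every $\delta>0$ there is $c_0>0$ such that for each $0<\varepsilon\le c_0$, w.o.p. some $(\vec k,\vec q,\delta)$-tree satisfies (i), and satisfies (ii) for all $k\le e^{c_0N}$.*

*(b) Suppose $\Sigma>1$. There are $\delta_0,\varepsilon_0>0$ with the following property. For each $0<\varepsilon\le\varepsilon_0$ there is a constant $k_0$ such that w.o.p. no $(\vec k,\vec q,\delta)$-tree with $\delta\le\delta_0$ satisfies (ii) for any $k\ge k_0$.*

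Thus, to first order, a unit of branching entropy at overlap $q$ costs $1/x(q)$ units of free energy, and the costs at different depths add.

Let $c_*(\varepsilon,\delta)$ be the supremum of those $c$ for which, w.o.p., a tree satisfying (i) and (ii) exists with $k_1=\dots=k_D=k=\lceil e^{cN}\rceil$.

**Corollary 1.3.** *For non-quadratic $\xi$ and every $\delta>0$, we have $\liminf_{\varepsilon\downarrow0}c_*(\varepsilon,\delta)/\varepsilon>0$. Moreover*
$$\lim_{\delta\downarrow0}\liminf_{\varepsilon\downarrow0}\frac{c_*(\varepsilon,\delta)}\varepsilon=\lim_{\delta\downarrow0}\limsup_{\varepsilon\downarrow0}\frac{c_*(\varepsilon,\delta)}\varepsilon=\Big(\sum_{d=1}^D\frac1{x(q_{d-1})}\Big)^{-1}.$$

*Proof.* Take all $a_d$ equal in Theorem 1.2. This gives the display, and the first claim when $x(q_0)>0$. If $x(q_0)=0$, then Lemma 2.2(a) shows that $q_0=0$, that $S$ contains an interval $[0,s]$, and that $x>0$ on $(0,s]$. In this case apply part (a) with tolerance $\delta/2$ and with $q_0$ replaced by a small positive number. ∎

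**Remark 1.4.** Theorem 1.1 was proved in order to derive the Parisi lower bound. Here the Parisi formula is an input. Theorem 1.2 is a first order statement, and it does not address the case $\Sigma=1$.

### 1.2 Previous Work on Trees of Pure States

Panchenko [Pan13] proved ultrametricity of Gibbs measures under the Ghirlanda–Guerra identities. Jagannath [Jag17] and Subag [Sub24] obtained trees of states at finite $N$, with slowly diverging branching numbers. Exponentially many nearly orthogonal near-ground states were found for even models in [CHL18, AC18], and the exponentially branching tree for general $\xi$ is due to [HS23]. These results do not identify the exponent.

The exponent in Theorem 1.2 is the one suggested by extrapolating Ruelle's cascades [Rue87, MPV87] from bounded to extensive free energy gaps. In physics, the Parisi parameter is understood as the slope of a complexity function [Mon95, KK23]. Second moment calculations count deep critical points in pure and nearly pure models [Sub17, BSZ20], where the tree has one level. For Ising spins, Boursier [Bou26] states related conjectures on hierarchies of TAP states and proves annealed lower bounds.

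Several of our tools come from earlier work. The TAP functional and uniform concentration are due to Subag [Sub24]. Ramsey's theorem is used to locate centers of bands in [Sub24, Pei26]. Conditioning on a chain of ancestors, as in Section 4, appears in work of Dembo and Subag [DS24], and our estimate across a gap of $S$ extends [HS23, Proposition 3.13]. Resampling the disorder in Section 6 is in the spirit of stochastic stability [AA09]. The clustering there uses the ball-growing method of metric Ramsey theory [BLMN05].

## 2 Band Models

Write $h=H_N/N$ and $|m|^2=R(m,m)$. We call $|m|^2$ the **level** of $m$, and put $\mathcal S(q)=\{m:|m|^2=q\}$. Distances and closed balls $B(m,\kappa)$ refer to $|\cdot|$. W.o.p. $h$ and its first two derivatives are bounded by a constant on the unit ball of this norm [HS23, Proposition 2.12]. We use this fact and Gaussian concentration freely. In particular, an estimate with a fixed error becomes uniform in levels and other bounded parameters by passing to a finite grid.

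Let $h_m(z)=h(m+z)-h(m)-R(\nabla H_N(m),z)$. For $z,z'$ orthogonal to both $m$ and $m'$, and $v=R(m,m')$,
$$N\operatorname{Cov}(h_m(z),h_{m'}(z'))=\xi(v+R(z,z'))-\xi(v)-\xi'(v)R(z,z').\tag{2.1}$$
For $q\le r$, a mixture $\zeta$, and $t\ge0$, define
$$G(q,r;\zeta)=\inf_\phi\frac12\Big\{\zeta'(q)\phi(q)+\int_q^r\Big((\xi''+\zeta'')\phi+\frac1\phi\Big)\Big\},$$
$$V(q;t)=\inf_\phi\frac12\Big\{t\phi(q)+\int_q^1\xi''\phi+\int_q^{\hat q}\frac1\phi+\log(1-\hat q)\Big\}.$$
The trial functions $\phi$ are positive, concave and nonincreasing on $[q,r]$ and $[q,1)$ respectively. For $V$ we also require $\phi(s)=1-s$ on $[\hat q,1)$ for some $\hat q\in[q,1)$. We write $G(q,r;t)$ when $\zeta(s)=ts$, and omit the last argument of $G$ or $V$ when it is zero.

Let $m\in\mathcal S(q)$, and let $h'$ be an independent model with mixture $\zeta$, normalized like $h$. After a change of variables, the zero temperature Parisi formula [CS17, JT17] reads
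$$\lim_{N\to\infty}\mathbb E\max_{z\perp m,\ |z|^2=r-q}\big(h_m(z)+h'(m+z)\big)=G(q,r;\zeta).$$
Similarly, $V(q;t)$ is the free energy of $h_m$ in a field of variance $t$, including the volume of the band. The **TAP free energy** is
$$F(m)=h(m)+V(|m|^2).$$
It tends to $-\infty$ at the unit sphere. We call $m$ **$\varepsilon$-optimal** if $F(m)\ge\mathcal P-\varepsilon$. Fix $\bar q\in(q_+,1)$.

### 2.1 Proof Outline for Theorem 1.2

**Counting by linear response.** An independent field of small variance $t$ raises the free energy of a band at level $q\in S$ by about $\frac t2\hat x(q)$. It raises that of a single state at level $r>q$ by only $\frac t2\hat x(r)$. The difference $\frac t2\int_q^rx$ must come from the freedom to choose among states. This determines the Gaussian width of the set of near-optimal states, and so bounds their number from below.

**Global overlap constraints.** In [HS23], the overlaps between distant vertices are enforced by pruning, which loses a constant factor in the exponent. We show in Section 4 that these constraints hold automatically. Section 5 then builds the tree.

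**The obstruction.** We resample a small fraction of the disorder and add a Gaussian process adapted to the hierarchy of near-optimal states. A tree with $\Sigma>1$ would produce a larger response than the landscape permits. This is carried out in Section 6.

### 2.2 Preliminaries on the Variational Problems

For a trial function in $G(q,r;t)$ or $V(q;t)$, put
$$f_\phi(s)=t(s-q)+\int_q^s(s-u)(\xi''-\phi^{-2})(u)\,du.$$
Let $\nu_\phi$ be the measure on the domain of $\phi$ with distribution function $-\phi'$.

**Lemma 2.1** ([Tal06, CS17]; see [HS23, Lemmas 1.2 and 2.2]). *For $q<r$, both problems have unique minimizers. A function $\phi$ minimizes $V(q;t)$ if and only if $\nu_\phi$ is carried by the maximizers of $f_\phi$. It minimizes $G(q,r;t)$ if and only if this holds, $r$ is a maximizer of $f_\phi$, and $f_\phi'(r)=0$.*

**Lemma 2.2.**

*(a) We have $q_-=\min\operatorname{supp}\nu$, and $f'$ has no zero in $[0,q_-)$. If $S$ contains an interval, then $\hat x=(\xi'')^{-1/2}$ there and $\xi''$ is not a monomial. For $q\in S$ we have $x(q)>0$, except possibly when $q=0$ and $S$ contains an interval $[0,s]$.*

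*(b) For all $q\le r<1$,*
$$G(0,q;\xi'(0))\le E(q),\qquad G(q,r)\le E(r)-E(q),\qquad V(q)\le\mathcal P-E(q).$$
*If $q\notin S$, the first or the third inequality is strict. If $q,r\in S$, all three are equalities, and*
$$E(q)=\xi'(0)\hat x(0)+\int_0^q\xi''\hat x=\xi'(q)\hat x(q)+\int_0^q\xi'x.\tag{2.2}$$

*(c) We have $G(q,r;t)+V(r)\le V(q;t)$. Equality holds at $r=r(q,t):=\min\operatorname{supp}\nu_\phi$, where $\phi$ minimizes $V(q;t)$.*

*(d) As $t\to0$ and $q\to q^\circ\in S$, we have $V(q;t)=V(q)+\frac t2(\hat x(q)+o(1))$. If $q^\circ>0$, then also $r(q,t)\to q^\circ$. For fixed $q<r$ in $S$, we have $G(q,r;t)=G(q,r)+\frac t2(\hat x(q)+o(1))$.*

*(e) For $q\le r\le\bar q$,*
$$G(q,r;t\zeta)+V(r)\le V(q)+\frac t2\Big(\zeta'(r)\hat x(r)+\int_q^r\zeta'x+\mathrm{err}_\zeta(q)\Big),\tag{2.3}$$
*where $\mathrm{err}_\zeta$ is bounded and tends to $0$ as $\operatorname{dist}(q,S)\to0$.*

*Proof.* (a) Note that $f'=0$ on $S$. Up to $q^\circ=\min\operatorname{supp}\nu$, the function $\hat x$ is constant, so $f'$ is strictly convex. A zero $q<q^\circ$ of $f'$ would give $f(q)>f(q^\circ)$, which is impossible. Hence $q^\circ=q_-$.

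On an interval in $S$ we have $f''=0$, so $(\xi'')^{-1/2}=\hat x$ is concave there. This excludes monomials and gives $x=\xi'''/(2(\xi'')^{3/2})$, which is positive away from $0$. If $q_-$ is isolated in $S$, it is an atom of $\nu$.

(b) Use $\hat x$ as the trial function. For $q,r\in S$ it is optimal by Lemma 2.1. Identity (2.2) follows by integration by parts, since $f'(q)=0$ and $\int_0^qf'x=\int_{[0,q]}(f(q)-f)\,d\nu=0$.

Conversely, suppose the first and third inequalities are equalities. The first gives $f'(q)=0$ and $f\le f(q)$ on $[0,q]$. By (a), either $q=q_-$ or $x(q)>0$. In the latter case the third gives $f\le f(q)$ on $[q,1)$. Thus $q\in S$.

(c) Restrict a trial function to $[q,r]$ and $[r,1)$. The equality is part (b) for the band model with field $t$.

(d) Let $\phi_t$ be the minimizer with field $t$. Testing each problem on the minimizer of the other shows that the increase caused by the field lies between $\frac t2\phi_t(q)$ and $\frac t2\phi_0(q)$. In particular the minimizers are bounded, and $z\mapsto1/z$ is uniformly convex on bounded sets. So the minimizers converge to $\hat x$ in $L^2$.

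For $G$, monotonicity now gives $\liminf\phi_t(q)\ge\hat x(q)=\phi_0(q)$. For $V$, the minimizers are $1$-Lipschitz, so they converge uniformly, and their measures converge weakly. The limiting measure has an atom of mass $x(q^\circ)$ at $q^\circ$, which is positive if $q^\circ>0$.

(e) Use the minimizer of $V(q)$ as the trial function, integrate by parts, and apply the convergence just proved. ∎

**Lemma 2.3.** *For every $\eta>0$, w.o.p. $F\le\mathcal P+\eta$ everywhere. There is also $\varepsilon>0$ such that w.o.p. every $\varepsilon$-optimal $m$ satisfies*
$$\operatorname{dist}(|m|^2,S)\le\eta,\qquad|\nabla H_N(m)-2E'(|m|^2)m|\le\eta.$$

*Proof.* For every $\varepsilon>0$, w.o.p. $h(m)\le G(0,|m|^2;\xi'(0))+\varepsilon$ for all $m$. Lemma 2.2(b) and continuity give the first two claims. An $\varepsilon$-optimal point comes within $2\varepsilon$ of maximizing $h(m)-E(|m|^2)$ on $\{|m|^2\le\bar q\}$. This function has a Lipschitz gradient, so its gradient at such a point is $O(\sqrt\varepsilon)$. ∎

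## 3 Linear Response via Uniform Concentration

Let $h',h^1,h^2,\dots$ be independent models with mixture $\zeta$, independent of $h$. Write $\mathbb E'$ for expectation given $h$, and define
$$\Phi_t(A)=\mathbb E'\sup_A(F+\sqrt t\,h'),\qquad\mathsf w(A)=\mathbb E'\sup_Ah'.$$
The set $A$ may depend on $h$.

### 3.1 Stars

Let $e$ be an orthonormal frame of $n$ vectors, and let $m,y$ have fixed coordinates in $e$. Fix $\beta,\theta,\Delta$. For $z\perp e$ with $|z|^2=\Delta$, put $X(z)=h_m(z)+\beta h_y(\theta z)$; we assume that $m+z$ and $y+\theta z$ lie in the unit ball. Let
$$Y_e=\max\frac1K\sum_{i\le K}\big(X(z^i)+h^i(m+z^i)\big),$$
where the maximum is over such $z^i$ with $|R(z^i,z^j)|\le\iota$ for $i\neq j$. The next lemma is Subag's argument.

**Lemma 3.1.** *Given $\eta>0$, if $\iota+1/K$ is small enough, then w.o.p. $\sup_e|Y_e-\mathbb EY_e|\le\eta$.*

*Proof.* The mean does not depend on $e$, and w.o.p. $Y_e$ is Lipschitz in $e$ with a constant independent of $K$. So it suffices to treat a net of $e^{C(\eta)N}$ frames. Each variable in the maximum has variance $O(\iota+1/K)/N$. Gaussian concentration and a union bound finish the proof. ∎

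A **star** with center $m$ is a family $m+z^1,\dots,m+z^K$ of common level $r$, with $m,z^1,\dots,z^K$ mutually orthogonal. For a star, $\frac1K\sum_iR(\nabla H_N(m),z^i)=O(K^{-1/2})$. So for large $K$, w.o.p. all stars satisfy
$$\frac1K\sum_i(h+h^i)(m+z^i)\le h(m)+G(|m|^2,r;\zeta)+\eta.\tag{3.1}$$

Call $K$ points **equilateral** if their levels agree, and their pairwise overlaps agree, up to a tolerance that is small in terms of $K$. Such points lie within $O(K^{-1/2})$ of a star whose center is within $O(K^{-1/2})$ of their average. By Ramsey's theorem there is $K'$ such that any $K'$ points of the unit ball contain $K$ equilateral ones.

**Proposition 3.2.** *Fix $\zeta,\eta,n$ and a sufficiently large $K$. W.o.p. the following hold for all $t\in[0,1]$.*

*(a) Let $A_1,\dots,A_{K'}\subseteq\{|m|^2\le\bar q\}$ be nonempty. There are $K$ points, taken from sets with distinct indices, whose average $\bar m$ and largest level $r$ satisfy*
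$$\min_i\Phi_t(A_i)\le h(\bar m)+G(|\bar m|^2,r;t\zeta)+V(r)+\eta.$$

*(b) Let $q\le r\le\bar q$ and $m\in\mathcal S(q)$, and let $W\ni m$ be a subspace of dimension at most $n$. Then*
$$\Phi_t\big((m+W^\perp)\cap\mathcal S(r)\big)\ge h(m)+G(q,r;t\zeta'(q))+V(r)-\eta.$$

*Proof.* (a) W.o.p. over $h$, the bound (3.1) for $\sqrt t\,h^i$ holds with conditional probability at least $1/2$, simultaneously for all $K$-subsets of $[K']$. Given $h$, the supremum of $F+\sqrt t\,h^i$ over $A_i$ has variance $O(1/N)$. Fix a realization for which (3.1) holds and all $K'$ suprema are near their means. Choose near-maximizers, extract $K$ equilateral ones, and apply (3.1).

(b) For $z\perp W$, the linear part of $h'(m+z)$ is a field of variance $\zeta'(q)$, independent of the other parts. By Jensen's inequality we may drop the other parts. By continuity it then suffices to treat fixed $q<r$ and a field of variance $t>0$. We first claim that
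$$G(q,q+u)+G(q+u,r;t)<G(q,r;t)\qquad(0<u\le r-q).\tag{3.2}$$
Let $\phi$ minimize the right side. Restricting $\phi$ gives the weak inequality with slack $\frac t2(\phi(q)-\phi(q+u))$. Equality would force a constant function to minimize $G(q,q+u)$. For that problem $f_\phi'$ would be strictly convex and vanish at both endpoints. Hence $f_\phi(q+u)<f_\phi(q)$, contradicting Lemma 2.1.

Fix $m$ and $W$. Let $z^i$ maximize $h_m(z)+\sqrt t\,R(g^i,z)$ over $z\perp W$ with $|z|^2=r-q$, where the $g^i$ are independent standard Gaussian vectors. Each maximum is near $G(q,r;t)$. Extract a large equilateral subfamily, with overlap about $u$. The bound (3.1), applied to the model $h_m$, shows that the left side of (3.2) is at least the right side minus an arbitrarily small error. So $u$ is as small as we wish.

By exchangeability, $z^1,\dots,z^K$ have pairwise overlaps at most $\iota$ in absolute value with probability bounded below. Concentration gives $\mathbb EY_e\ge G(q,r;t)-\eta/4$, where $\beta=0$ and $e$ spans $W$. Lemma 3.1 extends this to a lower bound on $Y_e$ for every frame. Finally, restore the linear terms at cost $O(\sqrt{\iota+1/K})$, drop the overlap constraints, and average over the $g^i$. ∎

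Taking $t=0$ in (b) gives **free extension**: if $q\le r$ lie in $S$, then $(m+W^\perp)\cap\mathcal S(r)$ contains a point with $F\ge F(m)-\eta$.

### 3.2 From Many States to a Better Center

Consider at most $e^{MtN}$ nonempty sets $A_i\subseteq B(p_i,\kappa)$. Given $h$, the variable $\sup_{A_i}(F+\sqrt t\,h')-\sqrt t\,h'(p_i)$ has mean $\Phi_t(A_i)$ and is sub-Gaussian with variance proxy $Ct\kappa^2/N$. Therefore
$$\min_i\Phi_t(A_i)-C\kappa\sqrt M\,t\le\Phi_t\Big(\bigcup_iA_i\Big)-\sqrt t\,\mathsf w(\{p_i\})\le\max_i\Phi_t(A_i)+C\kappa\sqrt M\,t.\tag{3.3}$$

**Lemma 3.3.** *Fix $\zeta,M,\eta$. For all small $t$ and every fixed $n$, the following holds w.o.p. Let $\mathcal N$ consist of at most $e^{MtN}$ points, each $Mt$-optimal and of level at least $1/M$. If $\dim W\le n$, then*
$$\Phi_t\big(\mathcal N+(B(0,\eta)\cap W^\perp)\big)\ge\min_{p\in\mathcal N}\Big\{F(p)+\frac t2\zeta'(|p|^2)\hat x(|p|^2)\Big\}+\sqrt t\,\mathsf w(\mathcal N)-\eta t.$$

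*Proof.* By Lemma 2.3, the level $q$ of each $p\in\mathcal N$ is near a positive point of $S$. Apply Proposition 3.2(b) at $p$, with the subspace $W+\mathbb Rp$ and $r=r(q,t\zeta'(q))$. By Lemma 2.2(c,d), the resulting set $A_p$ lies within $o(1)$ of $p$ as $t\to0$, and
$$\Phi_t(A_p)\ge F(p)+\tfrac t2\zeta'(q)\hat x(q)-o(t).$$
Now use (3.3). ∎

**Proposition 3.4.** *Fix $\kappa,\eta,M>0$ and a monomial $\zeta(u)=u^{\mathsf p}$. There is $\iota>0$ such that for small $\varepsilon$ the following holds w.o.p.*

*Let $0\le q\le s\le r-\kappa$ and $\eta\varepsilon\le c\le M\varepsilon$. Let $\mathcal N$ be a finite set of at least $e^{cN}$ points that are $M\varepsilon$-optimal and have levels in $[r,r+\iota]$. Assume their pairwise overlaps lie in $[q,s]$, or in $[-s,s]$ if $q=0$. Then some $\bar m$ within $\eta$ of $\operatorname{conv}\mathcal N$, of level in $[q-\eta,s+\eta]$, satisfies*
$$F(\bar m)\ge\min_{\mathcal N}F+\frac c{\ell+\eta},\qquad\text{where }\ \ell=\frac{\int_q^r\zeta'x}{\zeta(r)-\zeta(s)}.$$

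*Proof.* Put $\alpha=\zeta(r)-\zeta(s)$ and $\ell'=\ell+\eta/2$. Let $t=2c/(\alpha\ell'^2)$, which is comparable to $\varepsilon$. Split $\lceil e^{cN}\rceil$ of the points into $K'$ nearly equal groups. By the Sudakov–Fernique inequality, each group has $\mathsf w\ge\sqrt{2\alpha c}-o_N(1)$.

Apply Lemma 3.3 to each group, and then Proposition 3.2(a) and (2.3) to the resulting $K'$ sets. This gives $\bar m$ in the required location with
$$F(\bar m)\ge\min_{\mathcal N}F+\sqrt{2t\alpha c}-\frac t2\big(\alpha\ell+\mathrm{err}_\zeta(|\bar m|^2)\big)-\eta't.$$
Here the two terms $\frac t2\zeta'(r)\hat x(r)$ have cancelled, and $\eta'$ can be made arbitrarily small. In particular $\bar m$ is $O(\varepsilon)$-optimal, so $\mathrm{err}_\zeta(|\bar m|^2)\to0$ as $\varepsilon\to0$ by Lemma 2.3. Finally, $\sqrt{2t\alpha c}-t\alpha\ell/2\ge c/\ell'$. ∎

**Corollary 3.5.** *Fix $\kappa,M>0$. For small $\varepsilon$, w.o.p. every $\kappa$-separated set of $M\varepsilon$-optimal points of level at least $\kappa$ has at most $e^{4M\varepsilon N}$ elements.*

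*Proof.* Each $p$ in the set has at most one partner $p'$ with $|p+p'|<\kappa/2$. So a constant fraction of the points have levels in one interval $[r,r+\iota]$ and overlaps at most $r-\kappa^2/10$ in absolute value. For large $\mathsf p$ we have $\ell\le3/2$. If the set were too large, Proposition 3.4 with $c=3M\varepsilon$ would give $F(\bar m)\ge\mathcal P+M\varepsilon/2$, contradicting Lemma 2.3. ∎

### 3.3 Pure States

Property (ii) can be expressed in terms of $F$.

**Lemma 3.6.** *Fix $\delta\in(0,1)$.*

*(a) There is $c_0>0$ such that for $0<\varepsilon'<\varepsilon\le c_0$, w.o.p. every $\varepsilon'$-optimal $\sigma\in\mathcal S(q_+)$ satisfies the inequality in (ii) for all $k\le e^{c_0N}$.*

*(b) For $0<\varepsilon<\varepsilon'\le1$ there is $k_0$ such that w.o.p. the following holds. If $\sigma$ in the unit ball satisfies that inequality for some $k\ge k_0$, then $B(\sigma,2\sqrt\delta)$ contains an $\varepsilon'$-optimal point.*

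*Proof.* For $\Omega\subseteq\mathcal S_N^k$, write $L(\Omega)=\frac1{kN}\log\int_\Omega e^{\sum_iH_N(\rho^i)}$. Lemma 3.1 also holds with free energies in place of maxima [Sub24, Proposition 1]. Together with the Parisi formula, it shows that for small $\delta'$ and large $K$, w.o.p.
$$L(\mathrm{Band}_{K,\delta'}(m))\le\max(F(m),\mathcal P-2)+\eta\qquad\text{for all }m.$$
Near the unit sphere this is simply a volume bound.

Suppose that $A$ contains every average of $K$ distinct coordinates of an element of $\Omega$. We claim that for $k\ge k_0$,
$$L(\Omega)\le\max(\sup_AF,\mathcal P-2)+3\eta.\tag{3.4}$$
Divide the coordinates into blocks of a fixed size $K''\gg K'$. In each block, extract disjoint equilateral $K$-tuples until fewer than $K'$ coordinates remain. There are boundedly many patterns per block. Each tuple lies in $\mathrm{Band}_{K,\delta'}(m)$ for some $m$ in a net of $A$ of size $e^{C(\delta')N}\le e^{\eta KN}$. Each leftover coordinate contributes at most $e^{CN}$. Multiplying these bounds proves (3.4). Part (b) is the case $A=B(\sigma,2\sqrt\delta)$, intersected with the unit ball.

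For (a), let $\Omega=\mathrm{Band}_{1,\delta^2/16}(\sigma)$. By [HS23, Lemma 4.4 and Proposition 4.5(c)], for every $\eta>0$, w.o.p. $L(\Omega)\ge F(\sigma)-\eta$ for all $\sigma\in\mathcal S(q_+)$. For $\rho\in\Omega$, the two convex sets
$$\{m:|m|\le1,\ |R(m-\sigma,\sigma)|\le\delta^2/16,\ \pm R(m-\sigma,\rho-\sigma)\ge\delta\}$$
contain only points of level at least $q_++\delta^2/8$. By Lemma 2.3, $F\le\mathcal P-4c_0$ on them for some small $c_0(\delta)$. By (3.4), each has mass at most $e^{-2c_0N}$ under the Gibbs measure on $\Omega$. Integrating the replicas one at a time gives
$$L(\mathrm{Band}_{k,\delta}(\sigma))\ge L(\Omega)+N^{-1}\log(1-2ke^{-2c_0N}),$$
which proves (a). ∎

## 4 Overlaps of Near-Optimal Points

Both halves of Theorem 1.2 use the following fact.

**Proposition 4.1.** *For every $\iota>0$ there is $\varepsilon>0$ such that w.o.p. all $\varepsilon$-optimal points $a,b,c$ satisfy*
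$$\operatorname{dist}(|R(a,b)|,S)\le\iota,\qquad|R(a,c)|\ge\min(|R(a,b)|,|R(b,c)|)-\iota,\qquad R(a,b)R(b,c)R(a,c)\ge-\iota.$$

### 4.1 All Near-Optimal Chains Look Alike

Fix $r_0<\dots<r_n$ in $S$. A **chain** is a tuple $\vec m$ with $R(m_i,m_j)=\min(r_i,r_j)$. It is $\varepsilon$-optimal if all its points are. By Lemma 2.2(b) and free extension, such chains exist w.o.p.

**Lemma 4.2.** *Let $\Psi(H_N,\vec m)$ be invariant under simultaneous rotations, $O(N^{-1/2})$-Lipschitz in the Gaussian coefficients of $H_N$, and w.o.p. $O(1)$-Lipschitz in $\vec m$. For every $\eta>0$ there are $\varepsilon>0$ and deterministic $\Psi_N$ such that w.o.p. $|\Psi(H_N,\vec m)-\Psi_N|\le\eta$ for all $\varepsilon$-optimal chains.*

*Proof.* Let $g_0,\dots,g_n$ be independent standard Gaussian vectors, and put
$$U(\vec m)=\sum_j\big(F(m_j)+\lambda R(g_j,m_j)\big).$$
In $U$ we truncate $H_N$ at degree $N$, which changes $U$ negligibly. Sample a chain $\vec\mu$ with density proportional to $e^{N^2U}$. By symmetry its marginal law is uniform.

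Given $\vec\mu$, the coefficients of $(H_N,g)$ have density $e^{N^2U(\vec\mu)}/\int e^{N^2U}$ with respect to Gaussian measure. This is a log-concave function of finitely many coordinates. By the Bakry–Émery criterion, Gaussian concentration holds for the conditional law. The conditional mean $\Psi_N$ of $\Psi(H_N,\vec\mu)$ does not depend on $\vec\mu$. So there is $c>0$, independent of $\lambda$, such that w.o.p.
$$\mathbb P\big(|\Psi(H_N,\vec\mu)-\Psi_N|>\eta/2\mid H_N\big)\le e^{-cN}.\tag{4.1}$$
The trial function $\hat x$ also shows that w.o.p. over $H_N$, we have $\max U\le(n+1)(\mathcal P+\lambda^2)$ with conditional probability $1-o_N(1)$.

Fix such an $H_N$ and any $\lambda^2$-optimal chain $\vec m$. Shifting each $g_j$ by $\kappa m_j$ changes $U(\vec m')$ by a constant minus $\frac{\lambda\kappa}2\sum_j|m_j-m_j'|^2$. Under the shifted law, therefore,
$$\sum_j|\mu_j-m_j|^2\le C\lambda/\kappa$$
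with probability at least $1/2$. By Cauchy–Schwarz, this event has probability at least $\frac14e^{-(n+1)\kappa^2N}$ under the original law of $g$. If $(n+1)\kappa^2<c$, it is not contained in the event in (4.1). Taking $\lambda\ll\kappa$ and $\varepsilon=\lambda^2$ finishes the proof. ∎

Call a Gram matrix $Q$ with diagonal entries in $S$ **admissible** if
$$\limsup_{N\to\infty}\mathbb E\max\{\min_iF(m^i):R(m^i,m^j)=Q_{ij}\}\ge\mathcal P.$$
The maximum concentrates and is equicontinuous in $Q$. Hence the admissible matrices of a given size form a closed set. Moreover, by compactness and Lemma 2.3, w.o.p. the Gram matrix of every $\varepsilon$-optimal tuple is within $o(1)$ of this set as $\varepsilon\to0$. So it suffices to prove Proposition 4.1 for admissible matrices, with $\iota=0$.

**Lemma 4.3.** *Suppose a chain with $r_0=q_-$ and a point $\rho$ of level $r'$ together have an admissible Gram matrix. Let $v$ interpolate linearly between $v(0)=0$ and $v(r_j)=v_j:=R(m_j,\rho)$. Put $\tau(s)=\int_0^s(v')^2$ and $\tau=\tau(r_n)$, and define*
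$$I=\xi'(0)\hat x(0)v'(0)+\int_0^{r_n}\hat x\,\xi''(v)(v')^2,\qquad J=\frac{\xi'(v_0)^2}{\xi'(r_0)}+\sum_{j=1}^n\frac{(\xi'(v_j)-\xi'(v_{j-1}))^2}{\xi'(r_j)-\xi'(r_{j-1})}.$$
*The first term of each is omitted if $r_0=0$. Then*
$$E(r')\le I+G(\tau,r';\xi'(\tau)-J),\qquad\text{and hence}\qquad\mathcal P\le I+V(\tau;\xi'(\tau)-J).$$

*Proof.* Let $y_j$ be the projection of $\rho$ on the span of $m_0,\dots,m_j$. It is a fixed linear combination of these vectors, of level $\tau(r_j)$. Write $y=y_n$.

We first construct one near-optimal chain with $h(y)\le I+\eta$. Suppose it has been built up to $m_{j-1}$, and let $\theta$ be the slope of $v$ on $[r_{j-1},r_j]$. By (2.1), the process $h_{m_{j-1}}(z)+\beta h_{y_{j-1}}(\theta z)$ is a spherical model. The trial function $\hat x$ bounds its ground state energy by
$$E(r_j)-E(r_{j-1})+\beta I_j+O(\beta^2),\qquad I_j=\int_{r_{j-1}}^{r_j}\hat x\,\xi''(v)\theta^2.$$
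Free extension provides $K$ mutually orthogonal increments $z^i$, orthogonal to the chain, each gaining at least $E(r_j)-E(r_{j-1})-\beta^2$. Apply Lemma 3.1 to them, with $\beta>0$ small and then $K$ large. The linear terms average out, so one of the increments satisfies
$$h(y_{j-1}+\theta z^i)-h(y_{j-1})\le I_j+O(\beta).$$
The point $m_0$ is handled in the same way, using the ground state energy of $h(m)+\beta h(\theta m)$ on $\mathcal S(r_0)$. By Lemma 4.2, $h(y)\le I+3\eta$ for *all* sufficiently optimal chains.

Next let $z$ be orthogonal to the chain, with $|z|^2=r'-\tau$. Off the span of the chain, the coordinates of $\nabla H_N$ at two points of that span have covariance $\xi'$ of their overlap. Regressing $\nabla H_N(y)$ on the $\nabla H_N(m_j)$ therefore leaves variance $\xi'(\tau)-J$. With regression coefficients $c_j$, put
$$X(z)=h(y+z)-h(y)-\sum_jc_jR(\nabla H_N(m_j),z).$$
For a deterministic chain, $\mathbb E\max_zX(z)\to G(\tau,r';\xi'(\tau)-J)$.

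Apply Lemma 4.2 to $\Psi=\max_zX(z)$. Hargé's inequality [Har04] states that if $g$ has a log-concave density with respect to the law of a standard Gaussian vector $g_0$, then $\mathbb E\varphi(g-\mathbb Eg)\le\mathbb E\varphi(g_0)$ for convex $\varphi$. Applied to the law given $\vec\mu$, it yields
$$\Psi_N\le G(\tau,r';\xi'(\tau)-J)+\max_z\mathbb E[X(z)\mid\vec\mu]+o_N(1).$$
By symmetry, $\mathbb E[X(z)\mid\vec\mu]$ is the conditional mean of the average of $X$ over all $z$. For a fixed chain this average is a centered Gaussian of variance $O(N^{-2})$. A net argument shows that its supremum over all chains has mean $o_N(1)$. So the middle term is negligible.

For a near-optimal chain, the gradient terms in $X$ are uniformly small by Lemma 2.3. Thus $h(y+z)\le I+G(\tau,r';\xi'(\tau)-J)+O(\eta)$, and admissibility gives the first claim. Adding $V(r')$ gives the second, by Lemma 2.2(b,c). ∎

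### 4.2 The Cases of Equality

Chains inside an admissible configuration can be refined. Indeed, fix a larger finite set of levels in $S$, and let $\Psi$ be the maximum of $\min_jF(m_j)$ over all extensions of a given chain to these levels. One near-optimal chain has a near-optimal extension, so by Lemma 4.2 all of them do. Compactness then gives an admissible extension.

Repeat this along increasing finite sets that contain $\partial S$ and have dense union in $S$. Each point of an admissible configuration then lies on a curve $(m(s))_{s\in S}$ in a Hilbert space, with $\langle m(s),m(t)\rangle=\min(s,t)$. All finite subconfigurations of these curves are admissible.

For two such curves, put $Q(s,t)=\langle m(s),m'(t)\rangle$. Fix $t\in S$ and let $v=Q(\cdot,t)$, interpolated linearly off $S$ with $v(0)=0$. By Bessel's inequality, $v$ is absolutely continuous with $\int(v')^2\le t$. Its piecewise linear approximations converge in $H^1$, so Lemma 4.3 passes to the limit. On an interval of $S$, the sum defining $J$ becomes $\int\xi''(v)^2(v')^2/\xi''$.

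**The roots agree.** Suppose $q_->0$. Put $L=\hat x(0)$ and $v_0=Q(q_-,q_-)$, so that $\xi'(q_-)=q_-/L^2$ and $E(q_-)=q_-/L$. Apply Lemma 4.3 with $n=0$, $\rho=m'(q_-)$ and the constant trial function $L$. It gives
$$0\le-\frac{(v_0-L^2\xi'(v_0))^2}{2Lq_-}.$$
So $\xi'(\theta q_-)=\theta\xi'(q_-)$ for $\theta=v_0/q_-\in[-1,1]$. Lemma 2.2(a) excludes $0\le\theta<1$. For $\theta<0$, comparing coefficients gives $\xi'(\theta q_-)-\theta\xi'(q_-)\ge\xi'(0)>0$. Hence $m(q_-)=m'(q_-)$. This is trivial if $q_-=0$.

The points of $\partial S$ cut $[q_-,q_+]$ into finitely many **blocks**. Each block is an interval of $S$ or the closure of a gap. Call $v$ **standard** on $[0,a]$ if $v(s)=\pm\min(s,w)$ there for some $w\in S\cap[0,a]$, with the minus sign allowed only for even $\xi$.

**Lemma 4.4.** *Let $[a,e]$ be a block, and let $v$ be standard on $[0,a]$. If the block is a gap, assume also that $|v(e)-v(a)|\le e-a$. Then $v$ is standard on $[0,e]$.*

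*Proof.* By symmetry we may take the plus sign. Let $I,J$ now denote the contributions of $[a,e]$ alone, and let $\tau=\tau(e)$. By (2.2), Lemma 4.3 becomes
$$0\le I+V\big(\tau;\xi'(\tau)-\xi'(w)-J\big)-(\mathcal P-E(w)).\tag{4.2}$$

*Case 1: $[a,e]\subseteq S$.* Put $g(s)=\xi''(v(s))/\sqrt{\xi''(s)}$, so that $I=\int g\,(v')^2$ and $J=\int g^2(v')^2$. Use the trial function $\hat x$ in (4.2), and change variables from $\tau(s)$ to $s$. After completing a square, we obtain
$$\int_a^e\Big[\big(\hat x(\tau(s))-\hat x(\tau)\big)\big(\xi''(\tau(s))-g(s)^2\big)+\frac{\big(1-g(s)\hat x(\tau(s))\big)^2}{\hat x(\tau(s))}\Big]v'(s)^2\,ds\le0.$$
Since $v(s)^2\le s\tau(s)$, Cauchy–Schwarz gives $g(s)^2\le\xi''(\tau(s))$. Also $\hat x$ is strictly decreasing on $[q_-,1]$. So for $(v')^2ds$-almost every $s\in[a,e]$,
$$\xi''(v(s))=\sqrt{\xi''(s)\,\xi''(\tau(s))}.$$
As $\xi''$ is not a monomial, this forces $|v(s)|=s=\tau(s)$. Hence $v'\equiv\pm1$ on $[0,s]$. The minus sign requires $\xi''$ to be even and $q_-=0$, so that $\xi$ is even. Thus $v$ is standard.

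*Case 2: $(a,e)$ is a gap.* Put $\Delta=e-a$ and $u=x(a)>0$, and write $v(e)=w+\theta\Delta$. We may assume $0<|\theta|\le1$. Define
$$z=w+|\theta|\Delta,\qquad b=\hat x(z),\qquad X=\xi'(v(e))-\xi'(w),\qquad\Gamma=\max f-f.$$
Then $\tau=w+\theta^2\Delta\le z\le e$ and $\xi''=\hat x^{-2}-\Gamma''$. Since $f'(a)=f'(e)=0$, we have $J=X^2\hat x(a)\hat x(e)/\Delta$. Writing $\hat x(s)=\hat x(e)+u(e-s)$ on the gap gives
$$I\le\theta\hat x(e)X+u\int_w^z(z-s)\xi''(s)\,ds=\theta\hat x(e)X+u\int_w^z\frac{z-s}{\hat x(s)^2}\,ds-u\Gamma(z).$$
For $\theta<0$ the inequality is strict unless $w=0$ and $\xi$ is even.

Use the trial function $\min(\hat x,b)$ in (4.2). Twice the sum of the last two terms there is at most
$$-bJ+\frac{z-\tau}b-\int_w^z\Big(\xi''(\hat x-b)+\frac1{\hat x}\Big)\le-bJ-\frac{\theta^2\Delta}b+\int_w^z\frac{(\hat x-b)^2}{b\hat x^2}+u\Gamma(z).$$
Here we used $\int_w^z\Gamma''(\hat x-b)=x(z^-)\Gamma(z)\le u\Gamma(z)$, which holds because $\Gamma$ vanishes on $\operatorname{supp}\nu$. Maximizing over $X$ gives
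$$2\theta\hat x(e)X-bJ-\frac{\theta^2\Delta}b\le-\frac{u(z-w)^2}{b\,\hat x(a)}.$$
Next, $x(s)(z-s)\le\hat x(s)-b\le u(z-s)$ on $[w,z)$. It follows that
$$\frac{2ub(z-s)+(\hat x(s)-b)^2}{\hat x(s)^2}\le-u\frac d{ds}\frac{(z-s)^2}{\hat x(s)}.$$
Inserting these bounds into (4.2), we find
$$0\le-u\Gamma(z)-\frac{u(z-w)^2}b\Big(\frac1{\hat x(a)}-\frac1{\hat x(w)}\Big).$$
Hence $w=a$ and $z\in S$, so $z=e$ and $|\theta|=1$. All the inequalities above must be equalities, so $\theta=-1$ requires $w=0$ and even $\xi$. Thus $v$ is standard. ∎

*Proof of Proposition 4.1.* Let $b_0<b_1<\cdots$ be the endpoints of the blocks. We show by induction on $i+j$ that on the rectangle $\{s\le b_i,\ t\le b_j\}\cap S^2$, all the functions $Q(\cdot,t)$ and $Q(s,\cdot)$ are standard. If $i=0$ or $j=0$, this holds because the roots agree.

Otherwise, by symmetry, assume that block $i$ is an interval of $S$, or that both blocks are gaps and block $i$ is at least as long as block $j$. Then Lemma 4.4 applies to each $Q(\cdot,t)$ on block $i$. Its extra hypothesis needs checking only for two gaps and $t=b_j$. By induction, either $m(b_i)=\pm m'(b_i)$, or $m(b_i)-m(b_{i-1})$ is orthogonal to $m'(b_{j-1})$. In the first case the hypothesis holds with equality. In the second it follows from Cauchy–Schwarz.

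Consequently, the projection of each $m'(t)$, $t\le b_j$, on the span of $\{m(s):s\le b_i\}$ has the form $\pm m(w)$. If $d$ is a difference of two such vectors, then $|\langle d,m(s)\rangle|\le\|d\|^2$. Hence $|Q(s,t)-Q(s,t')|\le|t-t'|$, and Lemma 4.4 applies to each $Q(s,\cdot)$ too. This completes the induction.

It follows that $Q(s,t)=\pm\min(s,t,w)$ for a single sign and a single $w\in S$. So any two curves agree, up to a sign, until some level in $S$, and have orthogonal increments afterwards. The three assertions with $\iota=0$ follow. ∎

## 5 Building the Tree: Proof of Theorem 1.2(a)

**Proposition 5.1.** *Fix $q<r$ in $S$ with $x(q)>0$. Fix $a>0$, $b>a/x(q)$ and $n\in\mathbb N$. There is $\kappa>0$ such that for small $\varepsilon$ the following holds w.o.p.*

*Let $m\in\mathcal S(q)$ be $\varepsilon$-optimal, and let $W_0\ni m$ be a subspace of dimension at most $n$. Then $(m+W_0^\perp)\cap\mathcal S(r)$ contains a $\kappa$-separated set of $2\lceil e^{a\varepsilon N}\rceil$ points with $F\ge F(m)-b\varepsilon$.*

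*Proof.* Take $\zeta(s)=s$. Put $\Delta=r-q$ and $\alpha=\hat x(q)-\hat x(r)\ge x(q)\Delta$. Choose $a<a'<b\,x(q)$, and set $t=2\Delta a'\varepsilon/\alpha^2$. We take $\eta$ small, then $\kappa$, then $\varepsilon$. Implied constants do not depend on these three parameters.

*Step 1: the response of the band.* There is a subspace $W\supseteq W_0$, of dimension bounded independently of $N$, such that
$$h(m')\le h(m)+G(q,|m'|^2)+\eta t\qquad\text{on }\ \mathcal A=(m+W^\perp)\cap\{|m'|^2\le\bar q\}.$$
To find it, repeatedly add to $W$ the increment $m'-m$ of a violating point. These increments are orthogonal. If there were too many, then $K$ of them would have nearly equal lengths, contradicting (3.1).

Proposition 3.2(a) and the trial function $\hat x$ now give
$$\Phi_{t'}(\mathcal A)\le F(m)+\frac{t'}2\hat x(q)+2\eta t\qquad(0\le t'\le4t).\tag{5.1}$$
By Proposition 3.2(b) and Lemma 2.2(d), $\Phi_t(\mathcal A\cap\mathcal S(r))\ge F(m)+\frac t2\hat x(q)-\eta t$.

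Write $F=2(F+\sqrt t\,h')-(F+2\sqrt t\,h')$, and use (5.1) with $t'=4t$. With conditional probability $1-o_N(1)$, the maximizer of $F+\sqrt t\,h'$ on $\mathcal A\cap\mathcal S(r)$ then lies in
$$A=\{m'\in\mathcal A\cap\mathcal S(r):F(m')\ge F(m)-2t\}.$$
Hence
$$\Phi_t(A)\ge F(m)+\frac t2\hat x(q)-2\eta t.\tag{5.2}$$

*Step 2: the response of a small ball.* Cover $A$ by the sets $A_p=A\cap B(p,\kappa)$, where $p$ runs over a maximal $\kappa$-separated subset of $A$. By Corollary 3.5 there are $e^{O(t)N}$ of them. We claim that each $p$ has a companion $p^+\in\mathcal A\cap\mathcal S(r)\cap B(p,2\kappa)$ with
$$\Phi_t(A_p)\le F(p^+)+\frac t2\hat x(r)+O(\eta t).\tag{5.3}$$
Proposition 3.2(a) gives $\bar m\in\operatorname{conv}A_p$, of level $r-u$ with $0\le u\le\kappa^2$, such that
$$\Phi_t(A_p)\le h(\bar m)+G(r-u,r;t)+V(r)+\eta t.$$
Since $f''(r)\le0$, we have $\xi''(r)\hat x(r)^2\le1$. There are two cases.

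Suppose equality holds. Truncating a trial function for $G(r-u,r)$ at height $\xi''(r-u)^{-1/2}$ can only lower its value. Therefore
$$G(r-u,r;t)\le G(r-u,r)+\tfrac t2\,\xi''(r-u)^{-1/2}.$$
Proposition 3.2(b), applied at $\bar m$ with zero field and the subspace $W+\mathbb R\bar m$, supplies $p^+$.

Suppose the inequality is strict. Choose $L\in(\hat x(r),\hat x(r)+\eta)$ with $\mu:=\xi''(r)L+1/L<2E'(r)$. The constant trial function $L$ gives $G(r-u,r;t)\le(tL+u\mu)/2$. Move $\bar m$ directly away from $m$ until it reaches level $r$, and call the result $p^+$. The distance travelled is $O(u)$. By the gradient estimate of Lemma 2.3 at $p$,
$$h(p^+)-h(\bar m)\ge u\big(E'(r)-O(\kappa)\big)\ge u\mu/2.$$

This proves (5.3) in both cases. Replacing $p^+$ by $p$ if $F(p)>F(p^+)$, we may assume that $p^+\in A$.

*Step 3: counting.* The losses $F(m)-F(p^+)$ lie in $[-\eta t,2t]$. Group them into intervals of length $\eta t$. There are boundedly many groups, so the union of the $A_p$ in one group satisfies (5.2) up to $o_N(1)$. Let $d$ be the largest loss in that group, and let $\mathcal N$ be a maximal $\kappa$-separated subset of its points $p^+$.

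Combining (3.3), (5.2) and (5.3) gives
$$d\le\sqrt t\,\mathsf w(\mathcal N)-\frac t2\alpha+O(\eta t).$$
In the other direction, Lemma 3.3 and (5.1) give
$$d\ge\sqrt{t'}\,\mathsf w(\mathcal N)-\frac{t'}2\alpha-O(\eta t)\qquad\text{for }\sqrt{t'}=(1\pm\sqrt\eta)\sqrt t.$$
Subtracting, we find $\mathsf w(\mathcal N)=\sqrt t\,(\alpha+O(\sqrt\eta))$. Hence
$$d\le\frac{t\alpha}2+O(\sqrt\eta\,t)\le\frac{a'\varepsilon}{x(q)}+O(\sqrt\eta\,\varepsilon)\le b\varepsilon.$$
All points of $\mathcal N$ are at distance $\sqrt\Delta$ from $m$, so $\mathsf w(\mathcal N)^2\le2\Delta N^{-1}\log|\mathcal N|$. Therefore $N^{-1}\log|\mathcal N|\ge(a'-O(\sqrt\eta))\varepsilon$, which suffices. ∎

*Proof of Theorem 1.2(a).* Choose $b_d>a_d/x(q_{d-1})$ with $\sum_db_d<1$. If $q_{d-1}$ is the left endpoint of a gap of $S$, let $r_d$ be the right endpoint. Otherwise choose $r_d\in S$ with $q_{d-1}<r_d\le\min(q_d,q_{d-1}+\delta/2)$. In both cases,
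$$S\cap[0,r_d)\subseteq[0,q_{d-1}+\delta/2].\tag{5.4}$$

Let the root maximize $h$ on $\mathcal S(q_0)$. At each vertex of depth $d-1$, apply Proposition 5.1 with $(q,r,a,b)=(q_{d-1},r_d,a_d,b_d)$. After discarding at most half of the points, we retain $k_d$ points with $|p\pm p'|\ge\kappa/2$ for all distinct $p,p'$. Continue each of them to level $q_d$ by free extension. We take every increment orthogonal to all earlier points on its path.

All points constructed are $\varepsilon'$-optimal for a fixed $\varepsilon'<\varepsilon$. This gives (i) by Lemma 2.2(b), and (ii) by Lemma 3.6(a).

It remains to check the overlaps. They are exact along each path. Let $\sigma,\sigma'$ descend from distinct points $p,p'$ branching from the same vertex $m$ of depth $d-1$. Then $|R(p,p')|\le r_d-\kappa^2/8$, while $R(\sigma,p)=R(\sigma',p')=r_d$. Apply Proposition 4.1 with $\iota$ small in terms of $\kappa,\delta,\vec q$. Two uses of its second assertion give
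$$|R(\sigma,\sigma')|\le r_d-\kappa^2/8+2\iota.$$
Its first assertion and (5.4) improve this to $|R(\sigma,\sigma')|\le q_{d-1}+\delta$. If $q_{d-1}>0$, its last two assertions for the triple $(\sigma,m,\sigma')$ give $R(\sigma,\sigma')\ge q_{d-1}-\iota$. So we have built a $(\vec k,\vec q,\delta)$-tree. ∎

## 6 The Matching Obstruction: Proof of Theorem 1.2(b)

Iterating Proposition 3.4 with $\mathsf p=1$ would prove a weaker form of (b), with $x(q_{d-1})$ replaced by the average of $x$ over $[q_{d-1},q_d]$. For the sharp constant we need a perturbation that distinguishes the branches just after they separate. In this section $h'$ has mixture $\xi$.

### 6.1 The Response to a Hierarchical Perturbation

**Proposition 6.1.** *Fix $M,T>0$ and a smooth nondecreasing function $\chi$ with $\chi(0)=0$. Assume that $\psi=T\xi+\chi$ is convex on $[0,1]$. Let $\omega=q_+/n$ with $n$ large. For small $\varepsilon$, the following holds w.o.p.*

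*Let $\mathcal N$ be a nonempty set of at most $e^{4M\varepsilon N}$ points that are $M\varepsilon$-optimal and have levels within $\omega/2$ of $q_+$. Then there is a centered Gaussian process $Z$ on $\mathcal N$, independent of $h'$, with*
$$N\operatorname{Var}Z(p)=\chi(q_+),\qquad N\operatorname{Cov}(Z(p),Z(p'))\le\chi(|R(p,p')|+2\omega),$$
*such that*
$$\mathbb E'\max_{\mathcal N}\big(F+\sqrt{T\varepsilon}\,h'+\sqrt\varepsilon Z\big)\le\mathcal P+\frac\varepsilon2\int_0^{q_+}\psi'x+C\sqrt\omega\,\varepsilon.$$
*The constant $C$ depends only on $\xi,\chi,T,M$.*

*Proof.* *Step 1: regular pieces.* We first extract a large subset with an exact tree structure from any nonempty subset of $\mathcal N$. Take an integer $L\ge16Mn/\omega$ and put $\kappa=\omega/(2L)$. We use Proposition 4.1 with $\iota$ small in terms of $\kappa$.

For each $j=1,\dots,n-1$ in turn, do the following. Pick a point $p$ of the current set, and consider the subsets
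$$B_l=\{p':|R(p,p')|\ge j\omega-l\kappa\},\qquad0\le l\le L.$$
Some $l<L$ satisfies $|B_{l+1}|\le|\mathcal N|^{1/L}|B_l|$. Set $B_l$ aside as a class, discard $B_{l+1}\setminus B_l$, and repeat on the remaining points. Then keep only the classes with a single value of $l$, chosen to retain the most points.

By Proposition 4.1, there are $s_j^-,s_j^+\in[(j-\frac12)\omega,j\omega]$ with $s_j^+-s_j^-\ge\kappa/2$ such that
$$|R|\ge s_j^+\ \text{ within classes},\qquad|R|\le s_j^-\ \text{ between classes}.$$
For $j=1$, the last assertion of Proposition 4.1 lets us keep half of each class so that the overlaps within it are positive.

The classes form a tree of depth $n-1$. Working from the bottom up, pigeonhole so that all vertices at each depth have the same number of children up to a factor of $2$. This loses a factor $N^{O(1)}$. At each depth where some vertex has fewer than $e^{\omega\varepsilon N/(4n)}$ children, keep only the child of each vertex that holds the most points.

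Call the result a **piece**. It contains at least an $e^{-2\omega\varepsilon N/3}$ fraction of the initial set. Removing pieces greedily partitions $\mathcal N$ into at most $e^{\omega\varepsilon N}$ of them.

Fix a piece $\Pi$. Let $j_1<\dots<j_g$ be the depths at which it branches, and let the branching number at depth $j_i$ lie in $[e^{c_iN},2e^{c_iN}]$, with $c_i\ge\omega\varepsilon/(4n)$. Put $b_i=(j_i-1)\omega$ and $b_{g+1}=q_+$. Two points first separated at depth $j_i$ have overlap within $2\omega$ of $b_i$. Two points that are never separated have overlap within $2\omega$ of $q_+$.

*Step 2: the entropy of a piece.* Let $x^+(s)=x(s+2\sqrt\omega)+C_0\sqrt\omega$, where $C_0$ is a large absolute constant. Let $\ell_i$ be the average of $x^+$ over $[b_i,b_{i+1}]$, so that $\ell_1\le\dots\le\ell_g$. We claim that
$$\min_\Pi F+\sum_i\frac{c_i}{\ell_i}\le\mathcal P+\omega\varepsilon.\tag{6.1}$$

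Represent each bottom class by one of its points. For $i=g,\dots,1$, represent each vertex at depth $j_i-1$ by the point that Proposition 3.4 produces from the representatives of its children. Before applying it, pass to a constant fraction of these representatives whose levels nearly agree. A vertex with one child inherits the representative of that child.

Each representative is as close as we like to the convex hull of its class. So at step $i$ the proposition applies with
$$q\ge b_i-\omega,\qquad s\le b_i+2\omega,\qquad b_{i+1}-\omega\le r\le b_{i+1}+2\omega,\qquad r-s\ge\kappa/4.$$
If $b_{i+1}-b_i\ge\sqrt\omega$, take $\mathsf p=1$. Then $\ell$ exceeds the average of $x$ over $[b_i,b_{i+1}]$ by at most $O(\sqrt\omega)$. Otherwise take $\mathsf p$ large in terms of $\kappa$, so that
$$\ell\le\frac{x(r)}{1-(s/r)^{\mathsf p}}\le x(b_i+2\sqrt\omega)+\sqrt\omega.$$
In either case, step $i$ increases the least value of $F$ among the representatives by at least $c_i/\ell_i$. Lemma 2.3, applied to the last representative, gives (6.1).

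Before Step 1 we may split $\mathcal N$ into boundedly many sets, on each of which $F$ varies by at most $\omega\varepsilon$. Then (6.1) also holds for $\max_\Pi F$, with error $2\omega\varepsilon$.

*Step 3: Gaussian comparison.* On $\Pi$, attach to the root a centered Gaussian of variance $\chi(b_1)/N$. Attach to each vertex at depth $j_i$ one of variance $(\chi(b_{i+1})-\chi(b_i))/N$. Let $Z(p)$ be the sum along the path to $p$. All these variables are independent, also across pieces. The stated covariance bounds follow.

Define $\tilde Z$ in the same way with $\psi$ in place of $\chi$. On $\Pi$, the variances of the increments of $\tilde Z$ and of $\sqrt T\,h'+Z$ differ by $O(\omega/N)$. By [Cha05], if two centered Gaussian vectors of length $k$ have increment variances within $\gamma$, then their expected maxima differ by at most $\sqrt{\gamma\log k}$. Here this is $O(\sqrt{\omega\varepsilon})$.

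Moreover,
$$\mathbb E'\max_\Pi\sqrt\varepsilon\,\tilde Z\le\sum_i\Big(\frac{c_i}{\ell_i}+\frac\varepsilon2\ell_i\big(\psi(b_{i+1})-\psi(b_i)\big)\Big)+o_N(1).\tag{6.2}$$
To see this, bound the maximum over children at depth $j_i$ by $\frac1{N\ell_i}\log\sum e^{N\ell_i(\cdot)}$. Then take exponential moments from the bottom up, using Jensen's inequality and $\ell_i\le\ell_{i+1}$.

Both $\psi'$ and $x^+$ are nondecreasing. Chebyshev's integral inequality therefore gives
$$\sum_i\ell_i\big(\psi(b_{i+1})-\psi(b_i)\big)\le\int_0^{q_+}\psi'x^+\le\int_0^{q_+}\psi'x+O(\sqrt\omega).$$
With (6.1) and (6.2), this proves the required bound on each piece. The maximum on a piece is sub-Gaussian with variance proxy $O(\varepsilon/N)$. So maximizing over all pieces adds only $O(\sqrt\omega\,\varepsilon)$. ∎

### 6.2 Resampling the Disorder

The profile $\chi$ that we need is not convex. Resampling part of the disorder adds $T\xi$ to it, and the contribution of $T\xi$ will cancel by (2.2).

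*Proof of Theorem 1.2(b).* By right-continuity of $x$, we can choose $0<\varrho<\frac13\min_d(q_d-q_{d-1})$ such that
$$\Sigma':=\sum_d\frac{a_d}{x_d}>1,\qquad\text{where }x_d=x(q_{d-1}+2\varrho)>0.$$
Let $\chi$ be smooth and nondecreasing with $\chi(0)=0$. We require it to increase by $2a_d/x_d^2$ on each interval $[q_{d-1}+\varrho,q_{d-1}+2\varrho]$, and to be locally constant elsewhere. Then $\frac12\int\chi'x\le\Sigma'$. Since $\xi''(\varrho)>0$, the function $T\xi+\chi$ is convex for some $T>0$.

We choose $\omega$ small, then $\delta_0$ and $\kappa$, then $\varepsilon$. Below, $o(1)$ tends to zero as $\omega\to0$. By monotonicity we may take $\delta=\delta_0$.

Put $t=T\varepsilon$. The process $\tilde h=\sqrt{1-t}\,h+\sqrt t\,h'$ has the same law as $h$. Suppose that $\tilde h$ has a tree satisfying (ii). By Lemma 3.6(b), each leaf $\sigma^u$ is within $2\sqrt\delta$ of a point $m^u$ with
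$$F(m^u)+\sqrt t\,h'(m^u)\ge\mathcal P-(1+\omega)\varepsilon+(1-\sqrt{1-t})\,h(m^u).$$
The process $h+2\sqrt t\,h'$ has the law of $\sqrt{1+4t}\,h$, so w.o.p. $F+2\sqrt t\,h'\le\mathcal P+Ct$ everywhere. Comparing the two bounds shows that each $m^u$ is $M\varepsilon$-optimal for $h$, where $M$ depends only on $\xi$ and $T$. In particular $h(m^u)=E(q_+)+o(1)$. Therefore
$$F(m^u)+\sqrt t\,h'(m^u)\ge\mathcal P-\varepsilon+\frac t2E(q_+)-o(1)\varepsilon.\tag{6.3}$$

Using only $h$, choose a maximal $\kappa$-separated set of $M\varepsilon$-optimal points with levels within $\omega/4$ of $q_+$. By Corollary 3.5 it has at most $e^{4M\varepsilon N}$ elements. For each such $p$, let $p^+$ maximize $F$ on $B(p,\kappa)$, and let $\mathcal N=\{p^+\}$. Proposition 3.2(a) and (2.3) give
$$\Phi_t(B(p,\kappa))\le F(p^+)+\frac t2\xi'(q_+)\hat x(q_+)+o(1)\varepsilon.$$
Given $h$, the variable $\sup_{B(p,\kappa)}(F+\sqrt t\,h')-\sqrt t\,h'(p^+)$ has mean $\Phi_t(B(p,\kappa))$ and variance proxy $Ct\kappa^2/N$. For small $\kappa$, a union bound shows that w.o.p. none of these variables exceeds its mean by $\omega\varepsilon$. By (6.3) and (2.2), each leaf therefore has a point $p^u\in\mathcal N$, within $2\kappa$ of $m^u$, such that
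$$F(p^u)+\sqrt t\,h'(p^u)\ge\mathcal P-\varepsilon+\frac t2\int_0^{q_+}\xi'x-o(1)\varepsilon.\tag{6.4}$$

Let $Z$ be the process on $\mathcal N$ given by Proposition 6.1, and put
$$Y=\mathbb E_Z\max_{\mathcal N}\big(F+\sqrt t\,h'+\sqrt\varepsilon Z\big).$$
By that proposition and concentration in $h'$, w.o.p.
$$Y\le\mathcal P+\frac t2\int_0^{q_+}\xi'x+\Sigma'\varepsilon+o(1)\varepsilon.\tag{6.5}$$

On the other hand, if $u\wedge v=d-1$, then $|R(p^u,p^v)|+2\omega\le q_{d-1}+\varrho$. Hence $N\operatorname{Cov}(Z(p^u),Z(p^v))\le\chi(q_{d-1})$. By the Sudakov–Fernique inequality, $\mathbb E_Z\max_uZ(p^u)$ is at least the expected maximum of a Gaussian branching random walk on $\mathbb T$ with step variances $2a_d/(x_d^2N)$. Following the best child at each depth gives
$$\mathbb E_Z\max_u\sqrt\varepsilon\,Z(p^u)\ge\sqrt\varepsilon\sum_d\sqrt{2\cdot\frac{2a_d}{x_d^2}\cdot a_d\varepsilon}-o_N(1)=2\Sigma'\varepsilon-o_N(1).$$
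Together with (6.4) and (6.5), this yields $2\Sigma'-1\le\Sigma'+o(1)$. For small $\omega$ this contradicts $\Sigma'>1$. So w.o.p. no such tree exists. ∎
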